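\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\title{A Pigeonhole Proof of the Unified Excess-Risk Bound\\
for In-Context Learning}
\author{Claude}
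\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) can be acquired through masked or autoregressive
pretraining. For both objectives, \citet{liu2026} bound the $k$-shot excess
risk by $T^{-1/s}+N^{-1/d}+k^{-1/d}$, up to a constant. Here $T$ is the number
of tasks, $N$ the number of examples per task, $d$ the dimension of an example,
and $s$ a bound on the Wasserstein dimension of the law of the tasks. Their
proof imports two convergence theorems for empirical measures. We give a short
proof that imports neither. Both rates follow from one observation: among $m$
cells of a partition, two cells of mass at most $2/m$ have nearby
representatives, so they can be merged cheaply. A single comparison of risks
then treats both objectives. The same proof gives the bounds under
task-distribution shift and low-dimensional structure. The original statement
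also admits two boundary cases, namely $d=2$ and $s$ equal to the Wasserstein
dimension. We show that it is false in both, and we prove it in all other cases.
\end{abstract}

\section{Introduction}

Pretrained language models can solve a new task from a few examples placed in
the prompt, an ability known as \emph{in-context learning} (ICL)
\citep{brown2020}. One statistical approach to ICL, introduced by
\citet{mroueh2023}, treats the context as a probability measure and the model
as a Wasserstein-regular function of that measure and the query.
\citet{liu2026} use this approach to compare masked and autoregressive
pretraining. Their main result, the unified $k$-shot excess risk bound of their
Section~6, gives the same rate for both objectives.

Their proof, the only one we know, has two layers. The first is a reduction to
Wasserstein distances. It consists of a transferability theorem, a risk
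decomposition for each objective, a leave-one-out coupling, a boundary
correction, and a passage from the population minimizer to the $k$-shot
minimizer. The second layer supplies the exponents and is quoted:
\citet{dudley1969} for the examples, and \citet[Theorem~10]{chakraborty2026}
for the tasks.

However, most of the difficulty lies in the second layer. Such rates are usually
proved with nested partitions of geometrically decreasing diameter
\citep{boissard2014,weed2019,sommerfeld2019}. On a cube, dyadic subcubes provide
these partitions \citep[Section~2.2]{chewi2024}, and Fourier analysis offers an
alternative \citep{bobkov2021}. The space of tasks has neither structure, and
the dimension assumption only provides unrelated covers, each of which misses
some mass. In that generality, \citet[Propositions~1 and 3--5]{weed2019}
construct nested partitions adapted to the covers, prove a transport inequality
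for them, and estimate the error at each level. This raises the question of
whether the $k$-shot bound has a short proof that includes the second layer.

We give such a proof by starting from one fine partition and merging its cells
one pair at a time. When $m$ cells remain, the pigeonhole principle finds two of
mass at most $2/m$ whose representatives are within distance $O(m^{-1/s})$. With
$n$ samples, merging them costs $O(m^{-1/s}/\sqrt{mn})$ in expectation, and
these costs sum to $O(n^{-1/s})$. The contributions are the following.
\begin{itemize}
\item We prove the $k$-shot bound from this merging argument and one comparison
of risks. The whole proof is in Appendices~\ref{app:decomp}, \ref{app:main}
and~\ref{app:helper}. Its only tools are Kantorovich--Rubinstein duality and
the variance of a binomial variable.
\item We recover from the same argument the bounds of \citet{liu2026} under
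task-distribution shift, manifold support, and clusterability.
\item We show that the two boundary cases omitted from our statement cannot be
restored: in each, the printed bound can fail for every empirical risk
minimizer.
\end{itemize}

The empirical rate that we reprove is due to \citet{dudley1969}, and the
ingredients of our proof have precedents. Repeatedly finding a close pair by
pigeonhole is the classical way to bound greedy matchings and minimal spanning
trees \citep{avis1981,steele1997}, and merging light cells first recalls the
code of \citet{huffman1952}. The merges form a tree, and bounding transport cost
along a tree is standard \citep{boissard2014,sommerfeld2019}. Bounds indexed by
the number of atoms rather than by scale appear in \citet{boedihardjo2025}. We
have not seen the pigeonhole step applied to light cells to obtain the empirical
rate. The comparison of risks is a streamlining of \citet{liu2026}.

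\paragraph{Notation.}
The sets $\cX\subseteq\mathbb R^{d_x}$ and $\cY\subseteq\mathbb R^{d_y}$ are
compact, and $\cZ:=\cX\times\cY$ carries the Euclidean metric. Put
$d:=d_x+d_y\ge2$, and fix $D>0$ with $\operatorname{diam}\cZ\le D$. For a
compact metric space $\Omega$, the set $\cP(\Omega)$ of Borel probability
measures is a compact metric space under the $1$-Wasserstein distance. By
Kantorovich--Rubinstein duality \citep[Chapters~5 and~6]{villani2009},
\begin{equation}\label{eq:dual}
W_1(\mu,\nu)=\sup\Bigl\{\Bigl|\int h\,\mathrm d(\mu-\nu)\Bigr|:\
h:\Omega\to\mathbb R\text{ is $1$-Lipschitz}\Bigr\}.
\end{equation}
When $\Omega=(\cP(\cZ),W_1)$, this is the lifted distance, written $\WW_1$. The
empirical measure of $n$ independent draws from $\mu$ is $\widehat\mu^{\,n}$,
and $[n]:=\{1,\dots,n\}$. Constants hidden in $\lesssim$ and $\asymp$ do not
depend on sample sizes.

\section{Statistical Model and Pretraining Objectives}

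We work in the model of \citet{liu2026}. A task is a measure $\rho\in\cP(\cZ)$,
a meta-distribution is an element of $\cP(\cP(\cZ))$, and $\cF$ is a class of
predictors $f:\cP(\cZ)\times\cX\to\cY$. Under a meta-distribution $\QQ$, the
$k$-shot risk is
\[
R_{k,\QQ}(f):=\E\,\ell\bigl(\by,f(\widehat\rho^{\,k},\bx)\bigr),
\]
where $\rho\sim\QQ$ and, given $\rho$, the query $(\bx,\by)$ and the $k$ context
examples are independent draws from $\rho$.

Pretraining uses independent tasks $\rho_1,\dots,\rho_T\sim\PP$. Given the
tasks, $N\ge2$ examples $\bz_{t,j}=(\bx_{t,j},\by_{t,j})$ are drawn
independently from each $\rho_t$. Write
$\widehat\PP_T:=T^{-1}\sum_t\delta_{\rho_t}$ and
$\widehat\rho_t^{\,I}:=|I|^{-1}\sum_{i\in I}\delta_{\bz_{t,i}}$. An objective is
specified by a fixed nonempty set $J\subseteq[N]$ of targets and fixed nonempty
context sets $I_j\subseteq[N]$, $j\in J$. Its empirical risk is
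\begin{equation}\label{eq:emp}
\widehat R(f):=\frac1{T|J|}\sum_{t=1}^T\sum_{j\in J}
\ell\bigl(\by_{t,j},f(\widehat\rho_t^{\,I_j},\bx_{t,j})\bigr).
\end{equation}

\paragraph{Masked objective.} Here $J=[N]$ and $I_j=[N]\setminus\{j\}$.

\paragraph{Autoregressive objective.} Here $J=\{2,\dots,N\}$ and $I_j=[j-1]$.

\medskip
Let $f_{T,N}$ be any measurably chosen minimizer of $\widehat R$ over $\cF$. The
quantity to be bounded is
\[
\cE_k(\QQ):=\E\,R_{k,\QQ}(f_{T,N})-\inf_{f\in\cF}R_{k,\QQ}(f).
\]
The setting without task-distribution shift is $\QQ=\PP$.

\section{Wasserstein Excess-Risk Decomposition}

We begin with two ways of measuring the size of a distribution. Let
$\mathcal N_\varepsilon(\mu,\tau)$ be the least number of closed balls of radius
$\varepsilon/2$ whose union has $\mu$-mass at least $1-\tau$.

\begin{definition}[$(1,q)$-Wasserstein dimension; \citealp{chakraborty2026}]
\label{def:dim}
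For $q>1$,
\[
d^*_{1,q}(\mu):=\inf\Bigl\{u>2:\ \limsup_{\varepsilon\to0}
\frac{\log\mathcal N_\varepsilon
\bigl(\mu,\varepsilon^{\frac{uq}{(q-1)(u-2)}}\bigr)}
{\log(1/\varepsilon)}\le u\Bigr\}.
\]
\end{definition}

The second is the covering condition of \citet{dudley1969}, indexed by the
number of sets.

\begin{definition}[Coverable measure]\label{def:cover}
Let $s>2$. A probability measure $\mu$ on a compact metric space of diameter at
most $K$ is \emph{$(K,s)$-coverable} if, for every integer $m\ge1$, there are at
most $m$ Borel sets of diameter at most $Km^{-1/s}$ whose union $S_m$ satisfies
$\mu(S_m^c)\le Km^{-1/(s-2)}$.
\end{definition}

\begin{assumption}[Lipschitz loss]\label{as:loss}
For all arguments in $\cY$,
\[
|\ell(\by,\mathbf v)-\ell(\by',\mathbf v')|
\le L_\ell\bigl(\|\by-\by'\|_2+\|\mathbf v-\mathbf v'\|_2\bigr).
\]
\end{assumption}

\begin{assumption}[Lipschitz predictors]\label{as:pred}
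For all $f\in\cF$ and all arguments,
\[
\|f(\rho,\bx)-f(\rho',\bx')\|_2
\le L_f\bigl(W_1(\rho,\rho')+\|\bx-\bx'\|_2\bigr).
\]
\end{assumption}

\begin{assumption}[Task dimension]\label{as:dim}
We have $s>2$, and either $d^*_{1,q}(\PP)<s$ for some $q>1$, or $\PP$ is
$(K,s)$-coverable for some $K$.
\end{assumption}

The first two assumptions are those of \citet{liu2026}. Their third assumption
is $d^*_{1,q}(\PP)\le s$. Section~\ref{sec:boundary} shows that equality alone
does not suffice; the second alternative above retains it for coverable $\PP$.

Write $w_n(\PP):=\E_{\rho\sim\PP}\,\E\,W_1(\widehat\rho^{\,n},\rho)$ for the
mean error of a context of size $n$.

\begin{theorem}[One decomposition for all objectives]\label{thm:decomp}
Let Assumptions~\ref{as:loss} and~\ref{as:pred} hold, and put
$L:=L_\ell\bigl(L_f+(1+L_f^2)^{1/2}\bigr)$. For every objective of the form
\eqref{eq:emp}, all $\PP,\QQ$, and all $k\ge1$,
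\[
\cE_k(\QQ)\le 2L\Bigl(\frac1{|J|}\sum_{j\in J}w_{|I_j|}(\PP)+w_{|J|}(\PP)
+\E\,\WW_1(\widehat\PP_T,\QQ)+w_k(\QQ)\Bigr).
\]
\end{theorem}

The four terms account for the training contexts, the training targets, the
training tasks, and the inference context. Each context is compared directly
with its true task. For this reason no leave-one-out coupling, boundary
correction, or population minimizer is needed, and the objective enters only
through the sizes of its index sets. Appendix~\ref{app:decomp} contains the
proof.

\section{Few-Shot Excess-Risk Bounds}

The merging argument bounds all four terms of Theorem~\ref{thm:decomp} and gives
the main result.

\begin{theorem}[Unified $k$-shot bound]\label{thm:main}
Let Assumptions~\ref{as:loss}--\ref{as:dim} hold and let $d\ge3$. For the masked
and the autoregressive objective, all $T,k\ge1$, all $N\ge2$, and every $\QQ$,
\[
\cE_k(\QQ)\le C\bigl(T^{-1/s}+N^{-1/d}+k^{-1/d}\bigr)+2L\,\WW_1(\PP,\QQ),
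\]
where $C$ depends only on $L,D,d,s$ and $\PP$. If $\PP$ is a point mass, the
term $T^{-1/s}$ can be omitted. For $d=2$, the same statements hold with
$n^{-1/d}$ replaced by $n^{-1/2}\log(2n)$ for $n=N,k$.
\end{theorem}

With $\QQ=\PP$, this is the main theorem of \citet{liu2026}; their additional
term $N^{-1}$ is dominated by $N^{-1/d}$. With general $\QQ$, it is their
few-shot transferability theorem. Assumption~\ref{as:dim} is used only to obtain
$\E\,\WW_1(\widehat\PP_T,\PP)\lesssim T^{-1/s}$, so the conclusion also holds
whenever that rate is assumed outright. Appendix~\ref{app:main} contains the
proof.

\section{Intrinsic Structure}

The merging argument uses only covers of the support. Smaller covers therefore
give the refined rates of \citet[Section~7]{liu2026} without any further
transport estimate.

\begin{corollary}[Intrinsic-dimensional bounds]\label{cor:intrinsic}
Let Assumptions~\ref{as:loss}--\ref{as:dim} hold, and consider either objective.

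\smallskip\noindent
(a) If $\PP$-almost every task is supported on a fixed compact $C^1$ submanifold
of dimension $d_{\rm int}>2$, then
$\cE_k(\PP)\lesssim T^{-1/s}+N^{-1/d_{\rm int}}+k^{-1/d_{\rm int}}$.

\smallskip\noindent
(b) If $\PP$-almost every task is supported on $M$ balls of radius $\Delta$, and
$N,k\le M(D/(2\Delta))^2$, then
$\cE_k(\PP)\lesssim T^{-1/s}+D\sqrt{M/N}+D\sqrt{M/k}$.
\end{corollary}

Appendix~\ref{app:intrinsic} contains the proof.

\section{The Two Boundary Cases}\label{sec:boundary}

As printed, the theorem of \citet{liu2026} asserts that
\begin{equation}\label{eq:printed}
\cE_k(\PP)\lesssim T^{-1/s}+N^{-1/d}+k^{-1/d}+N^{-1}
\end{equation}
whenever $s>2$ and $d^*_{1,q}(\PP)\le s$, with no restriction on $d$.
Theorem~\ref{thm:main} proves this unless $d=2$ or $s=d^*_{1,q}(\PP)$. The
convergence theorems quoted in the original proof also exclude these two cases.
The next result shows that no other proof can include them.

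\begin{proposition}[Failure at the boundary]\label{prop:fail}
There are instances with the absolute loss and $L_\ell=L_f=1$ in which the
following hold, for some $c>0$, either objective, and every empirical risk
minimizer.

\smallskip\noindent
(a) We have $d=2$, $\PP$ is a point mass, and for all large $k$,
\[
\liminf_{T,N\to\infty}\cE_k(\PP)\ge c\sqrt{(\log k)/k}.
\]

\noindent
(b) We have $d=5$ and $d^*_{1,q}(\PP)\le3$ for every $q>1$. For infinitely many
$T$, and all $N$ and $k$,
\[
\cE_k(\PP)\ge c\,(\log T)^{2/3}\,T^{-1/3}.
\]
\end{proposition}

Part (a) contradicts \eqref{eq:printed} as $k\to\infty$, since a point mass has
$d^*_{1,q}=2$. Part (b) contradicts it for $s=3$ on letting $N=k\to\infty$ and
then $T\to\infty$. Appendix~\ref{app:fail} contains the proof. Nothing else in
the paper depends on this proposition.

\begin{remark}[What remains true]
If $s=d^*_{1,q}(\PP)$, Theorem~\ref{thm:main} applies with every $s'>s$. If
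$d=2$, one may also insert into Theorem~\ref{thm:decomp} the bound
$\E\,W_1(\widehat\rho^{\,n},\rho)\le10\sqrt{(1+\log n)/n}$, which
\citet{bobkov2021} prove for every $\rho$ on $[0,1]^2$. This improves
$\log(2n)$ to $\sqrt{\log(2n)}$, and part (a) shows that the resulting term in
$k$ is sharp.
\end{remark}

\section{Conclusion}

The unified $k$-shot bound follows from two elementary steps. Comparing every
context with its true task reduces the excess risk to empirical Wasserstein
distances. Merging nearby light cells then bounds those distances, in the same
way for examples and for tasks.

\textbf{Limitations.}
The model and the rates are those of \citet{liu2026}. In particular, the
predictors are uniformly Lipschitz and see the context only through its
empirical measure. In dimension two, the merging argument alone loses a factor
$\sqrt{\log n}$ against the sharp rate.

\appendix

\section{Proofs of the Theoretical Results}

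\subsection{Proof of Theorem~\ref{thm:decomp}}\label{app:decomp}

\begin{proof}
Fix $f\in\cF$. The function $g(\rho,\bz):=\ell(\by,f(\rho,\bx))$ is
$L_\ell L_f$-Lipschitz in $\rho$ and $L_\ell(1+L_f^2)^{1/2}$-Lipschitz in $\bz$.
These two constants sum to $L$. Hence
$F(\rho):=\int g(\rho,\cdot)\,\mathrm d\rho$ is $L$-Lipschitz: change first the
integrand, and then the measure using \eqref{eq:dual}. (This fact underlies the
transferability bound of \citealp{liu2026}; see also \citealp{mroueh2023}.)

Let $\widetilde R:=T^{-1}\sum_t\int g(\rho_t,\cdot)\,
\mathrm d\widehat\rho_t^{\,J}$, which is \eqref{eq:emp} with each context
replaced by its true task. Then
\begin{align*}
\bigl|\widehat R(f)-\widetilde R\bigr|
&\le\frac{L}{T|J|}\sum_{t}\sum_{j\in J}W_1(\widehat\rho_t^{\,I_j},\rho_t),\\
\Bigl|\widetilde R-\int F\,\mathrm d\widehat\PP_T\Bigr|
&\le\frac LT\sum_{t}W_1(\widehat\rho_t^{\,J},\rho_t),\\
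\Bigl|\int F\,\mathrm d\widehat\PP_T-\int F\,\mathrm d\QQ\Bigr|
&\le L\,\WW_1(\widehat\PP_T,\QQ),\\
\Bigl|\int F\,\mathrm d\QQ-R_{k,\QQ}(f)\Bigr|
&\le L\,w_k(\QQ).
\end{align*}
The first and last lines use the Lipschitz property of $g$ in $\rho$, and the
middle two use \eqref{eq:dual}. The sum $\Xi$ of the right-hand sides does not
depend on $f$. Thus, for every $f\in\cF$,
\[
R_{k,\QQ}(f_{T,N})\le\widehat R(f_{T,N})+\Xi\le\widehat R(f)+\Xi
\le R_{k,\QQ}(f)+2\Xi .
\]
Take the infimum over $f$ and then expectations, noting that
$\E\,W_1(\widehat\rho_t^{\,I},\rho_t)=w_{|I|}(\PP)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We apply Lemma~\ref{lem:rate}, proved in Appendix~\ref{app:helper}, at both
levels.

\emph{Examples.} The set $\cZ$ lies in a cube of side $D$. Cutting this cube
into $\lfloor m^{1/d}\rfloor^d$ equal cubes covers $\cZ$ by at most $m$ sets of
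diameter at most $2\sqrt d\,Dm^{-1/d}$. For $d\ge3$, every task is therefore
$(2\sqrt d\,D,d)$-coverable, and $w_n\lesssim n^{-1/d}$ uniformly over
meta-distributions.

\emph{Tasks.} Suppose $d^*_{1,q}(\PP)<s$, and choose $u<s$ in the set of
Definition~\ref{def:dim}. Put
$\beta:=\frac{uq}{(q-1)(u-2)}\ge\frac s{s-2}$ and $\varepsilon:=m^{-1/s}$. For
all large $m$,
\[
\mathcal N_\varepsilon(\PP,\varepsilon^\beta)\le\varepsilon^{-s}=m
\qquad\text{and}\qquad \varepsilon^\beta\le m^{-1/(s-2)},
\]
which provides $S_m$. For the finitely many other $m$, take $S_m=\emptyset$ and
enlarge $K$. So $\PP$ is $(K,s)$-coverable under either alternative of
Assumption~\ref{as:dim}, and $\E\,\WW_1(\widehat\PP_T,\PP)\lesssim T^{-1/s}$. If
$\PP$ is a point mass, this expectation is zero.

Now use Theorem~\ref{thm:decomp} and
$\WW_1(\widehat\PP_T,\QQ)\le\WW_1(\widehat\PP_T,\PP)+\WW_1(\PP,\QQ)$. Both
objectives have $|J|\ge N/2$ and, for $0<\alpha\le1/2$,
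\begin{equation}\label{eq:average}
\frac1{|J|}\sum_{j\in J}|I_j|^{-\alpha}
\le\frac1{N-1}\sum_{i=1}^{N-1}i^{-\alpha}\le2(N-1)^{-\alpha}.
\end{equation}
Taking $\alpha=1/d$ proves the theorem for $d\ge3$. For $d=2$,
Lemma~\ref{lem:merge} with $G=\cZ$, $M=n$ and the same grids gives
$w_n\lesssim n^{-1/2}\sum_{m\le n}m^{-1}\lesssim n^{-1/2}\log(2n)$, and we
conclude in the same way.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:intrinsic}}\label{app:intrinsic}

\begin{proof}
Only the bound on $w_n(\PP)$ changes. In (a), the manifold is covered by
finitely many Lipschitz images of $[0,1]^{d_{\rm int}}$. The images of grids
show that almost every task is $(K,d_{\rm int})$-coverable, with a common $K$.
Lemma~\ref{lem:rate} gives $w_n(\PP)\lesssim n^{-1/d_{\rm int}}$.

In (b), apply Lemma~\ref{lem:merge} with $G$ the support of the task,
$r_M=2\Delta$, and $r_m=D$ for $m<M$. For $n\le M(D/(2\Delta))^2$ it gives
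\[
w_n(\PP)\le4\Delta+2D\sqrt{2M/n}\le5D\sqrt{M/n}.
\]
Theorem~\ref{thm:decomp} and \eqref{eq:average} complete both parts.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

In both parts, $\cY=[0,3]$ and $\ell(y,v)=|y-v|$. The predictor classes are
compact in the uniform norm, so all minimizers exist.

\begin{proof}[Proof of (a)]
Let $\cX=[0,1]$, let $\lambda$ be uniform on $[0,1]^2$, and let
$\PP=\delta_\lambda$. Put $U:=W_1(\widehat\lambda^{\,k},\lambda)$. We use two
published facts. First, two independent copies of $\widehat\lambda^{\,k}$ are at
expected $W_1$-distance of order $\sqrt{(\log k)/k}$
\citep{ajtai1984,bobkov2021}. By the triangle inequality,
$\E U\ge c_0\sqrt{(\log k)/k}$ for some $c_0>0$. Second, a function of $k$
independent variables that changes by at most $\eta$ when one variable changes
has variance at most $k\eta^2/2$, by the Efron--Stein inequality
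\citep[Theorem~3.1]{boucheron2013}. With $\eta=\sqrt2/k$, this gives
$\E|U-\E U|\le k^{-1/2}$.

Let $\cF$ consist of the predictors
\[
f_a(\rho,x):=1+\bigl|\min\{W_1(\rho,\lambda),2\}-a\bigr|,\qquad a\in[0,2].
\]
Labels are at most $1$ and $U\le\sqrt2$, so $R_{k,\PP}(f_a)=\frac12+\E|U-a|$.
The choice $a=\E U$ has risk at most $\frac12+k^{-1/2}$, while every $a$ has
risk at least $\frac12+\E U-a$.

An empirical minimizer $\hat a$ minimizes the average of $|U_{t,j}-a|$, where
$U_{t,j}:=W_1(\widehat\rho_t^{\,I_j},\lambda)$. Since
$\hat a\le|U_{t,j}-\hat a|+U_{t,j}$, comparison with $a=0$ shows that $\hat a$
is at most twice the average of the $U_{t,j}$. Thus
$\E\hat a\lesssim N^{-1/2}\log(2N)$ by Appendix~\ref{app:main}. The claim
follows from
\[
\cE_k(\PP)\ge c_0\sqrt{(\log k)/k}-k^{-1/2}-\E\hat a .\qedhere
\]
\end{proof}

The next construction combines the distance-to-sample argument of
\citet{dudley1969} with a measure having prescribed covering numbers; compare
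\citet[Propositions~6 and~11]{weed2019}.

\begin{proof}[Proof of (b)]
Let $\cX=[0,1]^4$. Let $\Lambda$ consist of the powers of $4$ and the positive
integers not divisible by $4$. Let $\nu$ be the law of
$X:=\sum_{i\in\Lambda}2^{-i}\xi_i$, where the $\xi_i$ are independent and
uniform on $\{0,1\}^4$. Since $|\Lambda\cap[j]|=3j/4+\log_4j+O(1)$, the measure
$\nu$ divides its mass equally among
\[
M_j:=16^{|\Lambda\cap[j]|}\asymp8^jj^2
\]
half-open dyadic cubes of side $2^{-j}$. Let $\PP$ be the law of the task
$\delta_{(X,0)}$. The map $\bx\mapsto\delta_{(\bx,0)}$ is an isometry, so
$\mathcal N_{2^{1-j}}(\PP,0)\le M_j$. Hence $d^*_{1,q}(\PP)\le3$ for every
$q>1$.

Write $\nu(h):=\int h\,\mathrm d\nu$, and let $\cF$ consist of the predictors
\[
f_h(\rho,\bx):=1+h(\bx)-\tfrac12\nu(h),
\qquad h:\cX\to[0,2]\ \text{ $1$-Lipschitz}.
\]
If the training tasks are $\delta_{(X_t,0)}$, then for all $N$ and $k$,
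\[
R_{k,\PP}(f_h)=1+\tfrac12\nu(h),\qquad
\widehat R(f_h)=1+\frac1T\sum_th(X_t)-\tfrac12\nu(h).
\]
The optimal risk is $1$, attained at $h=0$. Comparing an empirical minimizer
$\hat h\ge0$ with $h_0(\bx):=\min_t\|\bx-X_t\|_2$ gives
$\nu(\hat h)\ge\nu(h_0)$.

Take $j$ large and $T=\lfloor M_j/162\rfloor$. A closed ball of radius $2^{-j}$
meets at most $3^4=81$ of the dyadic cubes, so
$\nu\{h_0\le2^{-j}\}\le81T/M_j\le1/2$. Therefore
\[
\cE_k(\PP)\ge2^{-j-2}\asymp(\log T)^{2/3}\,T^{-1/3}.\qedhere
\]
\end{proof}

\section{Helper Wasserstein Inequalities}\label{app:helper}

\begin{lemma}[Merging light cells]\label{lem:merge}
Let $\mu$ be a probability measure on a compact metric space of diameter at most
$D$. Let $G$ be a Borel set that, for each $m\in[M]$, can be covered by at most
$m$ Borel sets of diameter at most $r_m$. Then
\[
\E\,W_1(\widehat\mu^{\,n},\mu)\le
2D\,\mu(G^c)+2r_M+\sum_{m=2}^M r_{\lfloor m/2\rfloor}\sqrt{\frac2{mn}} .
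\]
\end{lemma}

\begin{proof}
The claim is trivial if $G$ is empty. Otherwise, partition $G$ into at most $M$
nonempty Borel cells of diameter at most $r_M$, and choose a representative
$u_A\in A$ in each cell $A$.

Suppose $m\ge2$ cells remain. More than $m/2$ of them have $\mu$-mass at most
$2/m$. By the pigeonhole principle, two of these, $A_m$ and $B_m$, have their
representatives in the same member of the cover of $G$ by $\lfloor m/2\rfloor$
sets. Replace them by $A_m\cup B_m$, with representative $u_{B_m}$. Continue
until one cell remains, with representative $u$. None of these choices involves
the sample.

Put $\sigma:=\widehat\mu^{\,n}-\mu$, and let $h$ be $1$-Lipschitz, normalized so
that $h(u)=0$. Then $|h|\le D$. Follow the sum $\sum_Ah(u_A)\sigma(A)$ over the
current cells. At the start, it is within
$D(\widehat\mu^{\,n}+\mu)(G^c)+2r_M$ of $\int h\,\mathrm d\sigma$. Each merge
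changes it by $\bigl(h(u_{B_m})-h(u_{A_m})\bigr)\sigma(A_m)$. At the end, it is
zero. By \eqref{eq:dual},
\[
W_1(\widehat\mu^{\,n},\mu)\le D(\widehat\mu^{\,n}+\mu)(G^c)+2r_M
+\sum_m r_{\lfloor m/2\rfloor}\,|\sigma(A_m)| .
\]
Since $n\widehat\mu^{\,n}(A_m)$ is binomial,
$\E|\sigma(A_m)|\le\sqrt{\mu(A_m)/n}\le\sqrt{2/(mn)}$.
\end{proof}

The next lemma is the rate of \citet{dudley1969}. The threshold $b$ in its proof
corresponds to the cutoff scale in \citet[Proposition~5]{weed2019}.

\begin{lemma}[Empirical rate]\label{lem:rate}
If $\mu$ is $(K,s)$-coverable, then
$\E\,W_1(\widehat\mu^{\,n},\mu)\le Cn^{-1/s}$ for all $n\ge1$, where $C$ depends
only on $K$ and $s$.
\end{lemma}

\begin{proof}
Put $b:=n^{1-2/s}\in[1,n]$ and $G:=\bigcap_{i:\,2^i\ge b}S_{2^i}$. Summing a
geometric series gives
\[
\mu(G^c)\lesssim b^{-1/(s-2)}=n^{-1/s}.
\]
If $m\ge2b$, the interval $(m/2,m]$ contains a power of two exceeding $b$, so we
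may take $r_m=K(m/2)^{-1/s}$. If $m<2b$, take $r_m=K$. Apply
Lemma~\ref{lem:merge} with $M=2n$, and note that $\lfloor m/2\rfloor\ge2b$ once
$m>5b$. This gives
\[
\E\,W_1(\widehat\mu^{\,n},\mu)\lesssim n^{-1/s}
+\frac1{\sqrt n}\sum_{m\le5b}m^{-1/2}
+\frac1{\sqrt n}\sum_{m\le2n}m^{-1/2-1/s}
\lesssim n^{-1/s},
\]
because $\sqrt{b/n}=n^{-1/s}$ and $1/2+1/s<1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ajtai et~al.(1984)]{ajtai1984}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady.
On optimal matchings.
\emph{Combinatorica}, 4(4):259--264, 1984.

\bibitem[Avis(1981)]{avis1981}
D.~Avis.
Worst case bounds for the Euclidean matching problem.
\emph{Computers \& Mathematics with Applications}, 7:251--257, 1981.

\bibitem[Bobkov and Ledoux(2021)]{bobkov2021}
S.~Bobkov and M.~Ledoux.
A simple Fourier analytic proof of the AKT optimal matching theorem.
\emph{Annals of Applied Probability}, 31(6), 2021. arXiv:1909.06193.

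\bibitem[Boedihardjo(2025)]{boedihardjo2025}
M.~T. Boedihardjo.
Optimality of empirical measures as quantizers.
arXiv:2508.02615, 2025.

\bibitem[Boissard and Le~Gouic(2014)]{boissard2014}
E.~Boissard and T.~Le~Gouic.
On the mean speed of convergence of empirical and occupation measures in
Wasserstein distance.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques},
50(2):539--563, 2014.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Brown et~al.(2020)]{brown2020}
T.~Brown et~al.
Language models are few-shot learners.
\emph{Advances in Neural Information Processing Systems}, 33:1877--1901, 2020.

\bibitem[Chakraborty et~al.(2026)]{chakraborty2026}
S.~Chakraborty, Q.~Berthet, and P.~L. Bartlett.
Generalization properties of score-matching diffusion models for intrinsically
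low-dimensional data.
arXiv:2603.03700, 2026.

\bibitem[Chewi et~al.(2024)]{chewi2024}
S.~Chewi, J.~Niles-Weed, and P.~Rigollet.
Statistical optimal transport.
arXiv:2407.18163, 2024.

\bibitem[Dudley(1969)]{dudley1969}
R.~M. Dudley.
The speed of mean Glivenko--Cantelli convergence.
\emph{Annals of Mathematical Statistics}, 40(1):40--50, 1969.

\bibitem[Huffman(1952)]{huffman1952}
D.~A. Huffman.
A method for the construction of minimum-redundancy codes.
\emph{Proceedings of the IRE}, 40(9):1098--1101, 1952.

\bibitem[Liu et~al.(2026)]{liu2026}
C.~Liu, C.~Xie, F.~Tan, Y.~Zeng, and L.~Zhu.
A unified framework for in-context learning with causal and masked language
models.
arXiv:2607.04081, 2026.

\bibitem[Mroueh(2023)]{mroueh2023}
Y.~Mroueh.
Towards a statistical theory of learning to learn in-context with transformers.
\emph{NeurIPS Workshop on Optimal Transport and Machine Learning}, 2023.

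\bibitem[Sommerfeld et~al.(2019)]{sommerfeld2019}
M.~Sommerfeld, J.~Schrieber, Y.~Zemel, and A.~Munk.
Optimal transport: Fast probabilistic approximation with exact solvers.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1802.05570.

\bibitem[Steele(1997)]{steele1997}
J.~M. Steele.
\emph{Probability Theory and Combinatorial Optimization}.
SIAM, 1997.

\bibitem[Villani(2009)]{villani2009}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem[Weed and Bach(2019)]{weed2019}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in
Wasserstein distance.
\emph{Bernoulli}, 25(4A):2620--2648, 2019.
Propositions are numbered as in arXiv:1707.00087.

\end{thebibliography}

\end{document}
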